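# How shape controls the hard phase of rank-one tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimensions of a data tensor are often chosen by the experimenter. We ask whether they can be chosen so that there is no hard phase, that is, no range of noise in which approximate message passing (AMP) falls short of the Bayes error. We study a rank-one tensor of order $p\ge3$ in Gaussian noise, with proportionally growing dimensions and a known bounded or Gaussian prior on each mode. One curve determines both errors, and for every shape this curve is a geometric mean of rescaled curves of cubic tensors. This has three consequences. First, when the modes share a prior, the area between the two error curves, per unknown, is largest at the cube. Second, if at most one prior has zero mean, fixed aspect ratios remove the hard phase completely, however sparse the priors are. We give an exact criterion for two zero-mean priors, and with three or more no shape works. Third, at a fixed number of entries the best shape for AMP can be far from cubic. For sparse Bernoulli factors its noise tolerance is, up to logarithms, the geometric mean of the AMP and Bayes tolerances of the cube.

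## 1 Introduction

Whoever records a data tensor usually has some say over its shape. A fixed budget can buy more neurons and fewer trials, or more sensors and a shorter recording. The statistical side of this choice is familiar, since a long mode has many unknowns and few measurements of each. The choice also has a computational side. Tensor estimation often has a hard phase, in which the data determine the factors better than known efficient algorithms can find them [1, 2].

Kadmon and Ganguli [3] derived AMP and its dynamic mean-field theory for tensors with arbitrary dimensions and a separate prior on each mode. They found an easy regime when at most one prior has zero mean. They also observed numerically, for Gaussian priors on a one-parameter family of order-3 shapes, that the bistable region is widest at the cube. The two ingredients of this theory are now rigorous. The mutual information is known for order three [4] and for every order [5, 6], and state evolution is proved in [7], building on [8]. These results evaluate one shape at a time. Montanari and Wu [9] study matrices whose aspect ratio diverges. We know of no earlier result that compares the hard phases of all shapes.

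Here we ask whether the hard phase can be designed away by the choice of shape. We work at rank one, with bounded or Gaussian priors. We find that the phase diagram of any tensor is a superposition of cubic phase diagrams, each shifted by the logarithm of one dimension. This gives (1) a proof that, for a common prior, the cube has the largest integrated gap per unknown between AMP and Bayes errors; (2) a classification of the priors for which some shape has no hard phase; and (3) the best noise tolerance of AMP at a fixed number of entries, for sparse Bernoulli priors up to logarithms and for Gaussian priors of small mean up to constants.

Some of the answers are unexpected. A single mode with nonzero mean can be arbitrarily sparse, yet it never causes a hard phase alone: it needs other modes that are being learned at the same time. Two zero-mean modes still allow an easy regime, and sometimes allow the hard phase to be removed. The observation of [3] about the width of the bistable region holds on a logarithmic noise axis for all Gaussian priors of nonzero mean shared by the modes, but it fails for other priors by an arbitrarily large factor.

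Several of our ideas have relatives elsewhere. Following all fixed points along one curve, and selecting among them by an area rule, is the Maxwell construction of coding theory [10]. A similar reduction to one parameter occurs in Subag's analysis of pure multi-species spherical spin glasses [11]. Making different variables decodable at different stages is the principle behind irregular codes [12] and power allocation in superposition codes [13]. Unlike spatial coupling [14], our construction keeps the noise homogeneous and uses no seed. Finally, "hard" always means hard for AMP. For evidence that this reflects a wider barrier, in the matrix case, see [15, 16]. Our statements that a hard phase is absent do not depend on this convention, since they give an efficient algorithm attaining the Bayes error.

## 2 Rank-one decomposition and its fixed points

We first define the problem and state the two known results that we use. We then reduce both to a single curve. All proofs are in the appendix.

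### 2.1 The model

Fix $p\ge3$. Mode $\alpha$ has dimension $N_\alpha$, and $N$ is the geometric mean of the dimensions. We let $N\to\infty$ with $N_\alpha/N\to n_\alpha\in(0,\infty)$. The vector $n$, which satisfies $\prod_\alpha n_\alpha=1$, is the *shape*. Every shape has $N^p$ entries. We observe

$$
Y=w+\sqrt\Delta\,Z,\qquad w=N^{-(p-1)/2}\,x_1\otimes\cdots\otimes x_p, \tag{1}
$$

where $Z$ has i.i.d. standard Gaussian entries. The factors are independent, and $x_\alpha$ has i.i.d. entries with law $P_\alpha$.

Throughout, each $P_\alpha$ is known, is not a point mass, and is either boundedly supported or Gaussian. We scale it to have second moment $1$. Its mean is $\mu_\alpha$, and we call it *centered* if $\mu_\alpha=0$. The error of an estimate $\hat w$ is $N^{-1}\mathbb E\|\hat w-w\|^2$, and we write $\lambda=1/\Delta$.

### 2.2 Dynamic mean-field theory and the Bayes error

For $x\sim P_\alpha$ and an independent standard Gaussian $z$, let

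$$
F_\alpha(s)=\mathbb E\big[\,\mathbb E[x\mid \sqrt s\,x+z]^2\big].
$$

This function increases from $\mu_\alpha^2$ to $1$.

**State evolution** [3; 7, Theorem 4.3]. Start Bayesian AMP from the posterior means of the factors given scalar Gaussian observations, possibly of zero strength, that are independent of $Z$. For each fixed $t$, both $\langle\hat x_\alpha^t,x_\alpha\rangle/N_\alpha$ and $\|\hat x^t_\alpha\|^2/N_\alpha$ converge in probability to $m_\alpha^t$, where

$$
m^{t+1}=\mathcal S(m^t),\qquad \mathcal S(m)_\alpha=F_\alpha\Big(\frac1{n_\alpha\Delta}\prod_{\beta\ne\alpha}m_\beta\Big). \tag{2}
$$

The resulting tensor estimate has limiting error $1-\prod_\alpha m_\alpha^t$. The factor $1/n_\alpha$ agrees with [7]; it is printed as $n_\alpha$ in [3].

**Mutual information** [5, Theorem 1.1; 6, Theorems 1 and 2]. Let $J_\alpha(m)=\sup_{s\ge0}\big(sm-\int_0^sF_\alpha\big)$. Then

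$$
\frac2N I(w;Y)\to\lambda-\Phi(\lambda),\qquad 
\Phi(\lambda)=\sup_{m\in[0,1]^p}\Big\{\lambda\prod_\alpha m_\alpha-\sum_\alpha n_\alpha J_\alpha(m_\alpha)\Big\}. \tag{3}
$$

This is the case of [6] in which the covariate is the mode label. Gaussian priors are obtained by truncation. By the I-MMSE identity [17], the minimal error converges to $1-\Phi'(\lambda)$ wherever $\Phi$ is differentiable.

### 2.3 One curve for every shape

For $u>0$, let $s_\alpha(u)$ be the unique solution of $sF_\alpha(s)=u$, and put $H_\alpha(u)=F_\alpha(s_\alpha(u))$. For $q>0$ define

$$
m_\alpha(q)=H_\alpha(q/n_\alpha),\qquad D_n(q)=\frac1q\prod_\alpha H_\alpha(q/n_\alpha).
$$

Let $q_A(\Delta)$ be the smallest root of $D_n(q)=\Delta$ if $\Delta<D_n(0+)$, and let $q_A(\Delta)=0$ otherwise. The limit $D_n(0+)$ is infinite with at most one centered prior, finite and positive with two, and zero with three or more.

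**Theorem 1 (superposition).** *Let $D^{(\alpha)}(u)=H_\alpha(u)^p/u$ be the curve of the cubic tensor whose modes all have prior $P_\alpha$. Then*

$$
D_n(q)=\prod_\alpha D^{(\alpha)}(q/n_\alpha)^{1/p}, \tag{4}
$$

*and this curve determines both errors.*

*(a) The fixed points of (2) with positive entries are the points $m(q)$ with $D_n(q)=\Delta$.*

*(b) If at most one prior is centered, (2) started from the prior means converges to $m(q_A)$. For all priors and every $\eta>0$, a polynomial-time algorithm has limiting error at most $1-\Delta q_A+\eta$.*

*(c) We have*

$$
\Phi(\lambda)=\max_{q\ge0}\int_0^q\log\big(\lambda D_n(q')\big)\,dq'. \tag{5}
$$

*The maximizer $q_B$ is unique for all but countably many $\Delta$. When it is unique, the Bayes error converges to $1-\Delta q_B$.*

With two centered priors, the algorithm in (b) is AMP with a spectral start. For $\Delta>D_n(0+)$ the uninformative fixed point is stable. We therefore call $1-\Delta q_A$ the *AMP error* in all cases.

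The *hard phase* is the set of $\Delta$ with $q_A<q_B$, taking the largest maximizer in case of ties. A shape is *gap-free* if this set is empty.

On logarithmic axes, (4) says that the curve of any shape is an average of shifted cubic curves. The rest of the paper draws consequences from this.

## 3 Phase transitions in non-cubic tensors

### 3.1 The cube has the largest gap

We measure the hard phase by the area between the two error curves,

$$
\mathcal A_n=\int_0^\infty(\text{AMP error}-\text{Bayes error})\,d\lambda .
$$

This is an amount of information per $N$, and there are $N\sum_\alpha n_\alpha$ unknowns. Write $\underline D_n(q)=\inf_{0<q'\le q}D_n(q')$. A superscript $(\alpha)$ refers to the cube with prior $P_\alpha$ on every mode.

The hard regime of [3] is the *bistable region*, the set of $\Delta$ such that $D_n(q)<\Delta<D_n(q')$ for some $q<q'$. Let $W_n$ be its length on the axis $\log\Delta$.

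When all priors are centered, AMP fails at every noise level. The relevant thresholds are then $\Delta_{\rm dyn}=\max_qD_n(q)$, below which an informative fixed point exists, and $\Delta_{\rm IT}=\sup\{\Delta:q_B>0\}$.

**Theorem 2.**

*(a) For all priors and shapes,*

$$
\mathcal A_n=\int_0^\infty\log\frac{D_n(q)}{\underline D_n(q)}\,dq\ \le\ \frac1p\sum_\alpha n_\alpha\mathcal A^{(\alpha)}. \tag{6}
$$

*In particular, for a common prior, $\mathcal A_n/\sum_\alpha n_\alpha\le\mathcal A_{\rm cube}/p$. If $0<\mathcal A_{\rm cube}<\infty$, equality holds only at the cube.*

*(b) If all priors are centered, then $\max_n\Delta_{\rm IT}=\prod_\alpha(\Delta^{(\alpha)}_{\rm IT})^{1/p}$, and likewise for $\Delta_{\rm dyn}$. For a common prior both maxima are attained at the cube.*

*(c) For a common non-centered prior whose cubic curve rises on at most one interval, $W_n\le W_{\rm cube}$ for every shape. This includes all non-centered Gaussian priors.*

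*(d) For $p=3$ and every $K$, there are a finitely supported non-centered common prior and a shape with $W_n>K\,W_{\rm cube}$.*

The example in (d) has several transitions. At the cube they all occur over the same range of noise, and reshaping pulls them apart. The area counts overlapping transitions separately, which is why (a) needs no hypothesis on their number.

### 3.2 Shapes with no hard phase

Define the *gain* of mode $\alpha$ by

$$
\theta_\alpha(u)=\frac{uH_\alpha'(u)}{H_\alpha(u)}=\frac{sF_\alpha'(s)}{F_\alpha(s)+sF'_\alpha(s)},\qquad s=s_\alpha(u).
$$

The logarithmic slope of $D_n$ is $\sum_\alpha\theta_\alpha(q/n_\alpha)-1$. It follows from (6) that a shape is gap-free exactly when

$$
\sum_\alpha\theta_\alpha(q/n_\alpha)\le1\qquad\text{for all }q>0. \tag{7}
$$

In that case the Bayes error is continuous in $\Delta$, and at every $\Delta$ it is attained to any fixed accuracy in polynomial time.

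For a non-centered prior, $\theta_\alpha$ vanishes at both ends of the $\log u$ axis, and its height is strictly less than $1$. The shape slides these bumps past each other. A centered prior instead has a gain that tends to $1/2$ on the left, and this tail cannot be moved out of the way.

**Theorem 3.** *Number the modes so that the centered ones come first.*

*(a) If at most one prior is centered, there is a finite $R$, depending only on the priors, such that every shape with $n_{\alpha+1}\ge Rn_\alpha$ for all $\alpha<p$ is gap-free.*

*(b) If exactly two priors are centered, a gap-free shape exists if and only if there are $r,c>0$ with*

$$
\theta_1(u)+\theta_2(ru)\le1-c\min(u,1)\qquad\text{for all }u>0. \tag{8}
$$

*This holds if either of the two priors is Gaussian, whatever the other priors are. It fails if both have $(\mathbb Ex^3)^2>2$.*

*(c) If three or more priors are centered, no shape is gap-free.*

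*(d) Every shape is gap-free if and only if $\sum_\alpha\sup_u\theta_\alpha(u)\le1$.*

Condition (8) is a strict form of (7) for the matrix formed by the two centered modes. Thus the non-centered modes never obstruct the removal of the hard phase once this matrix has some room to spare.

### 3.3 Solution with specific priors

The normalized Bernoulli prior of density $\rho$ equals $\rho^{-1/2}$ with probability $\rho$, and $0$ otherwise.

**Proposition 4.**

*(a) For Gaussian priors, $\sup\theta_\alpha=(1-|\mu_\alpha|)/2$. Hence some shape has a hard phase if and only if $\sum_\alpha|\mu_\alpha|<p-2$.*

*(b) Let all modes have the Bernoulli prior, let $\ell=\log(1/\rho)$, and order the dimensions increasingly. For sufficiently small $\rho$, a shape is gap-free if all ratios $n_{\alpha+1}/n_\alpha$ are at least $2p\,\ell^4/\rho$. It has a hard phase if any of these ratios is below $c/(\ell^2\rho)$, where $c>0$ is an absolute constant.*

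Part (b) has a simple reading. Up to logarithms, the hard phase disappears exactly when each factor has more nonzero entries than the next shorter factor has coordinates.

## 4 Staircase shapes compared to the cube

Reshaping changes the Bayes error too, so a smaller gap need not mean better estimates. We now hold the number of entries fixed and ask how much noise can be tolerated while recovering every factor.

Let the modes share a prior with $0<\mu^2<1/2$, and define $s_*$ by $F(s_*)=1/2$. Let $T_A(n)$ be the supremum of the noise levels at which all overlaps $m_\alpha(q_A)$ are at least $1/2$. Define $T_B(n)$ in the same way from the Bayes fixed point $m(q_B)$. Finally, let

$$
T^{(k)}=\min_{0<s\le s_*}F(s)^{k-1}/s,
$$

so that $T^{(p)}=T_A(\text{cube})$.

**Theorem 5.** *Both $T_B(\mathrm{cube})$ and $\sup_nT_B(n)$ equal $1/s_*$ up to factors depending only on $p$. For AMP,*

$$
\frac{(\mu^2/2)^{(p-1)/2}}{s_*}\ \le\ \sup_nT_A(n)\ \le\ \Big(\prod_{k=1}^pT^{(k)}\Big)^{1/p}. \tag{9}
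$$

*The lower bound is achieved by the geometric staircase $n_{\alpha+1}/n_\alpha=1/(2\mu^2)$. For a fixed prior and $p\to\infty$, we have $T_A(\mathrm{cube})=|\mu|^{2p+o(p)}$ and $\sup_nT_A(n)=|\mu|^{p+o(p)}$. For fixed $p$ the orders of magnitude are as follows, up to powers of $\log(1/\rho)$ in the first row and constants in the second.*

| Prior | AMP, cube | AMP, best shape | Bayes, cube or best shape |
|---|---|---|---|
| Bernoulli, $\rho\to0$ | $\rho^{\,p-2}$ | $\rho^{(p-3)/2}$ | $\rho^{-1}$ |
| Gaussian, $\mu\downarrow0$ | $\mu^{2(p-2)}$ | $\mu^{2\lfloor(p-1)^2/2\rfloor/p}$ | $1$ |

The cube is thus statistically optimal up to a constant, but it can be a poor choice for AMP. For Bernoulli factors, and for Gaussian factors of even order, the best shape recovers half of the logarithmic gap to leading order, and no shape recovers more. For an order-3 Gaussian tensor, dimensions in the ratio $\mu^4:1:1$ raise the tolerance from $\mu^2$ to $\mu^{4/3}$.

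## 5 Summary

For rank-one tensors with bounded or Gaussian priors, the hard phase depends on whether several modes are learned at the same stage. With a common prior the cube makes all modes learn together, and it has the largest integrated gap per unknown. Unequal dimensions make them learn in turn. If at most one mode is centered, this can always remove the hard phase with aspect ratios that do not grow with $N$.

These results concern the design of a measurement. They do not give a better algorithm for a cubic tensor that has already been recorded. At higher rank the overlaps are matrices and (4) does not apply, so the corresponding classification remains open.

## Appendix

## A The scalar channel

We drop the index $\alpha$ and write $y=\sqrt s\,x+z$. The following facts are from [18]. The function $F$ is smooth on $[0,\infty)$, and

$$
F'(s)=\mathbb E\big[\mathrm{Var}(x\mid y)^2\big]>0.
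$$

For a centered prior with $\kappa=\mathbb Ex^3$, we have $F'(0)=1$ and $F''(0)=\kappa^2-2$.

For any estimator $\tilde x(y)$, Jensen's inequality gives

$$
F'(s)\le\mathbb E(x-\tilde x)^4. \tag{10}
$$

Taking $\tilde x=y/\sqrt s$ yields $F'\le3/s^2$.

Put $\gamma(s)=sF'(s)/F(s)$, so that $\theta=\gamma/(1+\gamma)\in(0,1)$. Then $\theta(u)\to0$ as $u\to\infty$. As $u\to0$,

$$
\theta(u)=\frac{F'(0)}{\mu^4}u+o(u)\quad(\mu\ne0),\qquad 
\theta(u)=\frac12-\frac{2-\kappa^2}{8}\sqrt u+O(u)\quad(\mu=0). \tag{11}
$$

In particular $\sup\theta<1$. Also $H$ is increasing, $H(u)/u=1/s(u)$ is decreasing, and $H(u)\sim\sqrt u$ near zero for a centered prior.

The function $F$ is analytic on $(0,\infty)$. For Gaussian priors this follows from (13) below. For bounded priors, write

$$
F(s)=\int\frac{\big(\mathbb E\,xe^{rx-sx^2/2}\big)^2}{\mathbb E\,e^{rx-sx^2/2}}\ \frac{e^{-r^2/2s}}{\sqrt{2\pi s}}\,dr .
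$$

For $s$ in a small complex neighborhood of a positive number, the first denominator has modulus at least half its value at $\operatorname{Re}s$, uniformly in $r$. The integral therefore converges uniformly there. Since $(sF)'>0$, the functions $H$ and $D_n$ are also analytic on $(0,\infty)$.

## B Proof of Theorem 1

Equation (4) follows from $\prod_\alpha n_\alpha=1$.

### B.1 Fixed points

Let $m$ be a fixed point with positive entries, and let $s_\alpha$ be the argument of $F_\alpha$ in (2). Then

$$
n_\alpha s_\alpha F_\alpha(s_\alpha)=\frac1\Delta\prod_\beta m_\beta=:q
$$

does not depend on $\alpha$. Hence $m=m(q)$ and $D_n(q)=\Delta$. Conversely, for every $q>0$,

$$
\mathcal S(m(q))_\alpha=F_\alpha\Big(s_\alpha(q/n_\alpha)\,\frac{D_n(q)}\Delta\Big). \tag{12}
$$

This proves (a).

Identity (12) also shows that $\mathcal S$ moves $m(q)$ up in every coordinate when $D_n(q)>\Delta$, and down when $D_n(q)<\Delta$. The map $\mathcal S$ is monotone. So for $0<q<q_A$, the orbit of $m(q)$ increases to $m(q_A)$. If $\Delta>D_n(0+)$, the orbit of $m(q)$ for small $q$ decreases to a fixed point with a zero entry. This is the stability asserted after the theorem.

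### B.2 Reaching the AMP fixed point

We project all estimates onto the ball of radius $2\sqrt N$, so that convergence in probability gives convergence of the expected error. If $q_A=0$, the estimate $\hat w=0$ suffices.

Suppose at most one prior is centered. The orbit of $m^0=(\mu_\alpha^2)_\alpha$ increases to the least fixed point, and it has positive entries after one step. By (a) its limit is $m(q_A)$. The limiting error is $1-\prod_\alpha m_\alpha(q_A)=1-\Delta q_A$.

Now suppose exactly modes $1$ and $2$ are centered, and

$$
\Delta<\Delta'<D_n(0+)=(n_1n_2)^{-1/2}\prod_{\alpha\ge3}\mu_\alpha^2 .
$$

We use the standard device of adding Gaussian noise to split $Y$ into observations $Y^0,\dots,Y^3$ of $w$ with independent noises. The first has variance $\Delta'$ and the others have variance $\Delta''$, where $1/\Delta'+3/\Delta''=1/\Delta$.

Contract $Y^0$ with the constant unit vector in each mode $\alpha\ge3$. The result is a matrix with noise variance $\Delta'$ and a rank-one signal of squared singular value $(1+o(1))N\prod_{\alpha\ge3}\mu_\alpha^2$. This exceeds $\Delta'\sqrt{N_1N_2}$ by a constant factor. By [19], the top singular vectors $v_1,v_2$ therefore satisfy $|\langle v_\alpha,x_\alpha\rangle|/\sqrt{N_\alpha}\to c_\alpha$, for explicit constants $c_\alpha>0$.

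These vectors depend on the noise in $Y^0$, so we do not start AMP from them. Instead we contract $Y^1$ with $v_2$, and $Y^2$ with $v_1$, again using constant unit vectors in modes $\alpha\ge3$. This gives

$$
g_\alpha=\pm(b_\alpha+o(1))x_\alpha+\sqrt{\Delta''}\,z_\alpha,\qquad\alpha=1,2,
$$

with explicit $b_\alpha>0$. The standard Gaussian vectors $z_\alpha$ are independent of each other, of the factors and of $Y^0$.

For each of the four sign choices, run AMP on $Y^0$. Start from the scalar posterior means given $\pm g_\alpha$ in modes $1,2$, and from the prior means in the other modes. For the correct signs, this start is within $o(\sqrt N)$ of one that is independent of the noise in $Y^0$. A fixed number of steps preserves this closeness. Indeed, the denoisers have bounded first and second derivatives, and the multilinear operator norm of $Y^0$ is $O(\sqrt N)$ with high probability.

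Thus (2) applies at noise $\Delta'$, from some $m^0$ with positive entries. Then $m^1_\alpha>\mu_\alpha^2$ for all $\alpha$, so $m^1\ge m(q)$ for some small $q>0$. By B.1, $\liminf_tm^t\ge m(q_A(\Delta'))$.

Among the four outputs, select the one minimizing $\|\hat w\|^2-2\langle\hat w,Y^3\rangle$. This score equals $\|\hat w-w\|^2-\|w\|^2$ up to $O(\sqrt N)$ in probability. Finally, continuity of $D_n$ gives $q_A(\Delta')\to q_A(\Delta)$ as $\Delta'\downarrow\Delta$. This proves (b).

### B.3 The free energy

For $a\ge0$ we have $\lambda a=\sup_{q\ge0}\{q\log(\lambda a/q)+q\}$, where the expression is $0$ at $q=0$. Apply this to $a=\prod_\alpha m_\alpha$ in (3) and exchange the suprema. The modes decouple:

$$
\Phi(\lambda)=\sup_{q\ge0}\Big\{q\log\frac\lambda q+q+\sum_\alpha n_\alpha L_\alpha(q/n_\alpha)\Big\},\qquad 
L_\alpha(u)=\sup_{0<m\le1}\{u\log m-J_\alpha(m)\}.
$$

The function $J_\alpha$ is convex, vanishes on $[0,\mu_\alpha^2]$, and has derivative $F_\alpha^{-1}$ on $(\mu_\alpha^2,1)$. So the concave problem defining $L_\alpha(u)$ is solved by $m=H_\alpha(u)$. It follows that $L_\alpha'=\log H_\alpha$ and $L_\alpha(0+)=0$. The expression in braces thus vanishes at $q=0$ and has derivative $\log(\lambda D_n(q))$. This proves (5), the maximum being attained because $D_n(q)\le1/q$.

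Formula (5) expresses $\Phi$ as a maximum of affine functions of $\log\lambda$ with slopes $q$. Hence the maximizer is unique outside a countable set, and where it is unique, $\lambda\Phi'(\lambda)=q_B$. This proves (c). ∎

## C The gap at the cube

**The area formula.** The difference of the two errors is $(q_B-q_A)/\lambda$, which is nonnegative by (5). The number $q_A$ is the length of the set $\{q:\lambda\underline D_n(q)>1\}$. By Theorem 1(c) and Fubini's theorem,

$$
\int_0^\Lambda q_B\frac{d\lambda}\lambda=\Phi(\Lambda),\qquad 
\int_0^\Lambda q_A\frac{d\lambda}\lambda=\int_0^\infty\log_+\big(\Lambda\underline D_n(q)\big)\,dq .
$$

Suppose at most two priors are centered. Then $D_n$ is bounded away from zero on bounded intervals, and it eventually decreases strictly to zero, because all gains tend to zero. For large $\Lambda$, both $\Lambda D_n$ and $\Lambda\underline D_n$ therefore exceed $1$ on the same interval $(0,q_\Lambda)$. The difference of the two integrals is $\int_0^{q_\Lambda}\log(D_n/\underline D_n)$. Letting $\Lambda\to\infty$ gives the equality in (6).

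With three or more centered priors, $q_A=0$ and $\underline D_n=0$, and both sides are infinite.

**The criterion (7).** If (7) fails, then $D_n$ rises somewhere, so $\mathcal A_n>0$ and there is a hard phase. If (7) holds, then $D_n$ is nonincreasing, analytic and nonconstant, hence strictly decreasing. In that case (5) has the unique maximizer $q_A$ for every $\Delta$, and this maximizer is continuous in $\Delta$.

**Theorem 2(a).** By (4),

$$
\log\frac{D_n(q)}{\underline D_n(q)}
=\sup_{q'\le q}\frac1p\sum_\alpha\log\frac{D^{(\alpha)}(q/n_\alpha)}{D^{(\alpha)}(q'/n_\alpha)}
\le\frac1p\sum_\alpha\log\frac{D^{(\alpha)}(q/n_\alpha)}{\underline D^{(\alpha)}(q/n_\alpha)} .
$$

Integrating over $q$ proves the inequality in (6).

For strictness, let $D$ be the common cubic curve and suppose $0<\mathcal A_{\rm cube}<\infty$. The prior is then non-centered, and $b=\sup\{u:D(u)>\underline D(u)\}$ is finite and positive. By analyticity, $D$ is strictly decreasing on $[b,\infty)$. So for $u>b$, its minimum over $(0,u]$ is attained only at $u$.

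For a non-cubic shape, consider the nonempty open set of $q$ with

$$
q/n_{\min}>b\qquad\text{and}\qquad D(q/n_{\max})>\underline D(q/n_{\max}).
$$

For such $q$, equality in the pointwise bound would require one $q'\le q$ that minimizes all the terms $D(q'/n_\alpha)$ at once. The shortest mode forces $q'=q$, and the longest mode forbids it. The integrated inequality is therefore strict.

**Theorem 2(b).** By (5) and (4),

$$
\log\Delta_{\rm IT}=\max_q\frac1q\int_0^q\log D_n
=\max_q\frac1p\sum_\alpha\frac{n_\alpha}q\int_0^{q/n_\alpha}\log D^{(\alpha)} .
$$

The $\alpha$-th term is at most $\log\Delta_{\rm IT}^{(\alpha)}$. Since $D^{(\alpha)}$ vanishes at both ends, this bound is attained at some value $q/n_\alpha=u_\alpha$. Choosing $q=(\prod_\alpha u_\alpha)^{1/p}$ and $n_\alpha=q/u_\alpha$ attains all the bounds together. The same argument applied directly to (4) handles $\Delta_{\rm dyn}$.

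**Theorem 2(c).** Every bistable noise level is crossed upward by $D_n$. So $W_n$ is at most the total upward variation of $\log D_n$. By (4), this is at most the total upward variation of $\log D$. If $D$ rises on at most one interval, the latter equals $W_{\rm cube}$. The Gaussian case is checked in E.1, and part (d) is proved in E.4. ∎

## D Proof of Theorem 3

Condition (7) is unchanged when all $n_\alpha$ are multiplied by a common factor, so we ignore their normalization. Let $\theta^*=\max_\alpha\sup\theta_\alpha<1$ and $\tau=(1-\theta^*)/p$.

**(a)** Choose $U>1$ so that all gains are below $\tau$ on $[U,\infty)$, and all gains with $\alpha\ge2$ are below $\tau$ on $(0,1/U]$. If $n_{\alpha+1}\ge U^2n_\alpha$, the intervals $(0,n_1U)$ and $(n_\alpha/U,n_\alpha U)$ for $\alpha\ge2$ are disjoint. At each $q$, at most one term of (7) exceeds $\tau$. The sum is therefore at most $\theta^*+(p-1)\tau<1$.

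**(b)** Suppose (7) holds. With $r=n_1/n_2$ we have

$$
1-\theta_1(u)-\theta_2(ru)\ge\theta_3(un_1/n_3)>0 .
$$

By (11), the left side is at least a constant multiple of $u$ near zero. It is continuous and tends to $1$ at infinity. This gives (8).

Conversely, assume (8), and set $n_1=1$ and $n_2=1/r$. Choose $U>1$ so that $\theta_1(q)+\theta_2(rq)<\tau$ for $q\ge U$, and so that $\theta_\alpha<\tau$ outside $(1/U,U)$ for $\alpha\ge3$. By (11), $\theta_\alpha(u)\le Cu$ for $\alpha\ge3$. Take $n_3\ge\max(U^2,pCU/c)$, and $n_{\alpha+1}=U^2n_\alpha$ for $\alpha\ge3$.

For $q\le U$, the modes $\alpha\ge3$ contribute at most $pCq/n_3\le c\min(q,1)$, so (7) follows from (8). For $q\ge U$, the argument of (a) applies.

Next suppose $P_1$ is centered Gaussian; the case of $P_2$ is symmetric. Then $\theta_1=1/(2+s_1(u))$, so $\theta_1(u)\le\frac12-c_1\min(\sqrt u,1)$ for some $c_1>0$. By (11), $\theta_2(u)\le\frac12+C\sqrt u$ for all $u$.

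Choose $U\ge1$ with $\theta_1\le(1-\theta^*)/2$ on $[U,\infty)$, and then $r$ with $C\sqrt{rU}\le c_1/2$. The sum in (8) is at most $1-\frac{c_1}2\min(\sqrt u,1)$ for $u\le U$, and at most $(1+\theta^*)/2$ for $u\geq U$. Thus (8) holds.

If both centered priors have $\kappa^2>2$, then by (11) both gains exceed $1/2$ near zero, and (8) fails.

**(c)** As $q\to0$, the sum in (7) tends to a limit of at least $3/2$.

**(d)** Sufficiency is immediate. If $\sum_\alpha\theta_\alpha(u_\alpha)>1$ for some points $u_\alpha$, the shape $n_\alpha\propto1/u_\alpha$ violates (7). ∎

## E Solutions with specific priors

### E.1 Gaussian prior

Put $\sigma^2=1-\mu^2$ and $v=\sigma^2s$. Then

$$
F=\frac{\mu^2+v}{1+v},\qquad \frac1\gamma=\frac{v+1+\mu^2+\mu^2/v}{\sigma^2}. \tag{13}
$$

The second expression is convex in $v$, with infimum $(1+|\mu|)/(1-|\mu|)$. Hence $\sup\theta=(1-|\mu|)/2$, and Proposition 4(a) follows from Theorem 3(d).

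The cubic curve $F^{p-1}/s$ rises exactly where $1/\gamma<p-1$. By convexity this set is an interval or is empty, as required in Theorem 2(c).

### E.2 A family of sparse priors

Fix $k\ge1$, let $\delta\to0$, and put $\ell=\log(1/\delta)$. For $0\le i<k$ set

$$
t_i=\delta^{k+2i},\qquad a_i=t_i^{-1/2},\qquad\pi_i=\delta^{k+3i}.
$$

Let $x=a_i$ with probability $\pi_i$, and $x=0$ otherwise. For $k=1$ this is the Bernoulli prior with $\rho=\delta$. In general $\pi_ia_i^2=\delta^i$, so $\mathbb Ex^2=1+O(\delta)$. Normalizing the prior only multiplies $D_n$ by a constant, so we leave it unnormalized.

**Lemma 6.** *For small $\delta$, with constants $c,C>0$ depending only on $k$:*

*(i) $\gamma(s)\le s/t_{k-1}$ for all $s$. For $s\ge\ell^2t_0$, we have $\gamma(s)\le\delta$ and $F(s)\ge1-\delta$.*

*(ii) $F\ge\delta^k$ everywhere. Also $F(s)\le C\delta^{i+1}$ for $s\le t_i$, and $F(s)\ge c\delta^i$ for $s\ge\ell^2t_i$.*

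*Proof.* First, $F\ge\mu^2\ge(\pi_0a_0)^2=\delta^k$. Since $0\le x\le a_{k-1}$, we have $\mathrm{Var}(x\mid y)\le a_{k-1}\mathbb E[x\mid y]$. Hence $F'\le a_{k-1}^2F$, which is the first claim of (i).

The atoms are at least $a_0$ apart. Rounding $y/\sqrt s$ to the nearest atom therefore errs with probability at most $2e^{-s/(8t_0)}$. For $s\ge\ell^2t_0$, this bound, even multiplied by $s$, is smaller than every power of $\delta$. Together with (10), this gives the rest of (i).

Let $\omega_j=\mathbb P(x=a_j\mid y)$. Comparing with the atom at zero gives $\omega_j\le2\pi_je^{\sqrt s\,a_jy-sa_j^2/2}$. Also $\mathbb E\omega_j^2=\pi_j\mathbb E[\omega_j\mid x=a_j]$. Therefore

$$
F\le k\sum_ja_j^2\,\mathbb E\omega_j^2\le k\sum_j\delta^j\min\big(1,\,2\pi_je^{s/t_j}\big).
$$

For $s\le t_i$, the terms with $j\le i$ are $O(\delta^k)$ and the others are at most $\delta^{i+1}$. This is the upper bound in (ii).

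For the lower bound, let $g=\mathbf 1\{y>\sqrt s\,a_i/2\}$ with $s\ge\ell^2t_i$. Then $\mathbb E[xg]\ge\pi_ia_i/2$. The smaller atoms are at most $a_i/4$, so

$$
\mathbb Eg^2\le\sum_{j\ge i}\pi_j+e^{-\ell^2/32}\le3\pi_i .
$$

By Cauchy–Schwarz, $F\ge(\mathbb E[xg])^2/\mathbb Eg^2\ge\delta^i/12$. ∎

### E.3 Bernoulli prior: proof of Proposition 4(b)

Take $k=1$ and $\delta=\rho$. Since $\rho s\le u\le s$, Lemma 6 gives

$$
\theta(u)\le\frac{\ell^2}{1+\ell^2}\ \text{ and }\ \theta(u)\le\frac u{\rho^2}\ \text{ for all }u,\qquad \theta(u)\le\rho\ \text{ for }u\ge\ell^2\rho .
$$

So $\theta\le1/(2p\ell^2)$ outside the window $\big(\rho^2/(2p\ell^2),\,\ell^2\rho\big)$. Ratios of at least $2p\ell^4/\rho$ make the shifted windows disjoint. The sum in (7) is then at most $\ell^2/(1+\ell^2)+1/(2\ell^2)\le1$.

Conversely, suppose the shape is gap-free and two dimensions have ratio $R\ge1$. Dropping the other gains from (7) shows that $G(u)=H(Ru)H(u)/u$ is nonincreasing.

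At $u=\rho^2$ we have $s\le\rho$, so $H(u)\le C\rho$. Also $H(Ru)\le RH(u)$. Thus $G(\rho^2)\le C^2R$. At $u=\ell^2\rho$, both factors are at least $1/2$, so $G(u)\ge1/(4\ell^2\rho)$. It follows that $R\ge1/(4C^2\ell^2\rho)$. ∎

### E.4 Several transitions: proof of Theorem 2(d)

Use the prior of E.2 with $p=3$. As a function of $s$, the cubic curve is $F^2/s$. By Lemma 6(i), it decreases for $s\le t_{k-1}/3$ and for $s\ge\ell^2t_0$. Between these values,

$$
c'\,\delta^{2-k}/\ell^2\ \le\ F^2/s\ \le\ C'\delta^{-k}.
$$

The upper bound follows by applying Lemma 6(ii) between consecutive points $t_i$, and the lower bound by applying it between consecutive points $\ell^2t_i$. Every upward crossing lies in this range, so $W_{\rm cube}\le2\ell+O(\log\ell)$.

Now take $n\propto(1,1,R)$. Then

$$
n_1D_n(n_1u)=\frac{H(u)^2}u\,H(u/R)\ \longrightarrow\ \mu^2\frac{F(s)}s\qquad(R\to\infty).
$$

For each $0\le i<k$, Lemma 6(ii) shows that $F/s$ is at most $C\delta^{1-k-i}$ at $s=t_i$, and at least $c\delta^{-k-i}/\ell^2$ at the later point $s=\ell^2t_i$. These $k$ ranges of values are disjoint, and each has logarithmic length $\ell-O(\log\ell)$.

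For sufficiently large $R$ we therefore have $W_n\ge k\ell-O(\log\ell)$. Take $k>2K$ and $\delta$ small. ∎

## F Proof of Theorem 5

Put $u_*=s_*/2$, so that $H(u_*)=1/2$. All overlaps $m_\alpha(q)$ are at least $1/2$ exactly when $q\ge u_*n_{\max}$. In particular,

$$
T_A(n)=\min_{0<q\le u_*n_{\max}}D_n(q). \tag{14}
$$

**Bayes tolerance.** If $q_B\ge u_*n_{\max}$, then $\Delta=D_n(q_B)\le1/q_B\le1/u_*$.

For the cube, use $H(u)\ge\frac12\min(1,u/u_*)$. If $\lambda>2(2e)^pu_*$, this gives

$$
\log(\lambda D(q))>p+p\log\min(1,q/u_*)\qquad\text{for }q\le2u_* .
$$

For every $a\le u_*$, the integral of the left side over $[a,2u_*]$ is then positive, because $\int_0^{u_*}\log(q/u_*)\,dq=-u_*$. By (5), $q_B>u_*$. This proves the first claim.

**Upper bound in (9).** Order the dimensions increasingly. For $u\le u_*$, put $q=n_ju$ in (14). The modes before $j$ have $H\le1$, and the remaining $p-j+1$ modes have $H\le H(u)$. Minimizing over $u$ gives

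$$
T_A(n)\le T^{(p-j+1)}/n_j .
$$

Multiply these $p$ inequalities and use $\prod_jn_j=1$.

**Lower bound in (9).** Let $B=(\mu^2/2)^{(p-1)/2}$ and $n_j=2^{-(j-1)}\mu^{2(p-j)}/B$. These numbers have product $1$ and consecutive ratios $1/(2\mu^2)$.

Suppose $\Delta\le B/s_*$. At a fixed point, all overlaps are at least $\mu^2$. If the first $j-1$ are at least $1/2$, then the argument of $F$ for mode $j$ in (2) is at least $B/\Delta\ge s_*$, so $m_j\ge1/2$. Induction on $j$ completes the proof.

**Large order.** We have $T^{(k)}\ge\mu^{2(k-1)}/s_*$, and $T^{(k)}\le F(s)^{k-1}/s$ for each fixed small $s$. Hence $k^{-1}\log T^{(k)}\to\log\mu^2$. Both sides of (9) are then $|\mu|^{p+o(p)}$.

**Bernoulli prior.** Here $\mu^2=\rho$. Lemma 6 gives $\rho\le s_*\le\ell^2\rho$ and $F(\rho)\le C\rho$. Therefore

$$
\rho^{k-2}/\ell^2\le T^{(k)}\le C^{k-1}\rho^{k-2}.
$$

Substituting in (9) gives the first row of the table.

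**Gaussian prior.** Write $\mathrm{clip}(a;b,c)$ for the nearest point to $a$ in $[b,c]$. By (13), for small $\mu>0$,

$$
s_*\asymp1,\qquad H(u)\asymp\mathrm{clip}(\sqrt u;\mu^2,1),
$$

with absolute constants. The logarithmic slope of $D_n$ is bounded by $p$, so replacing $u_*$ by $1$ in (14) costs only a constant factor.

Set $n_\alpha=\mu^{-2y_\alpha}$ and $q=\mu^{-2t}$, with $y_1\le\dots\le y_p$ and $\sum_\alpha y_\alpha=0$. Uniformly over shapes, $T_A(n)\asymp\mu^{2d(y)}$, where

$$
d(y)=\max_{t\le y_p}\Big\{t+\sum_\alpha\mathrm{clip}\Big(\frac{y_\alpha-t}2;0,1\Big)\Big\}.
$$

For the cube, $d=p-2$. For a general shape, the choices $t=y_p$ and $t=y_j-2$ give

$$
d\ge y_p,\qquad d\ge\frac{y_{j-1}+y_j}2+p-j\quad(2\le j\le p).
$$

Add twice the second inequality for every even $j$. If $p$ is odd, also add the first inequality. Since $\sum_\alpha y_\alpha=0$, the result is

$$
p\,d\ge\lfloor(p-1)^2/2\rfloor .
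$$

For equality, let the differences $y_p-y_\alpha$ be $0,0,2,2,4,4,\dots$, listed from the longest mode down. At each $t$, at most two of the clipped terms are decreasing, each with slope $-1/2$. The expression in braces is therefore nondecreasing, and $d=y_p$. This is the mean of the listed differences, which equals $\lfloor(p-1)^2/2\rfloor/p$. ∎
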